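# A Short Proof of the Convergence of GIANT

Claude

*Autonomous unpublished manuscript*

## Abstract

GIANT is a distributed Newton-type method that averages the directions computed by $m$ workers from subsampled Hessians. The main theorem of Wang, Roosta-Khorasani, Xu, and Mahoney states that, for quadratic loss, $3\mu d\eta^{-2}\log(md/\delta)$ samples per worker give the linear rate $\eta/\sqrt m+\eta^2$. We prove this theorem without approximating any local Hessian and without expanding any inverse. An upper bound on the average of the inverse Hessians is a *linear* inequality in one block-diagonal matrix, so Chernoff's method applies to it directly. For all $m\ge2$ and $\eta,\delta\in(0,1)$, the proof gives the stated constants, which the original argument reaches only to leading order. The same inequality also handles general smooth losses and inexact local solvers.

## 1 Introduction

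When training data are spread over many machines, the number of communication rounds often determines the running time. GIANT [1] saves rounds by using curvature locally. Each worker multiplies the global gradient by the inverse of its own Hessian, and the driver averages the results. For ridge regression, the number of rounds is then logarithmic in the condition number.

The difficulty in the analysis is that inversion is nonlinear. Choose coordinates in which the true Hessian is $I$, and call the local Hessians $B_1,\dots,B_m$. One must show that $K=\frac1m\sum_iB_i^{-1}$ is much closer to $I$ than a typical $B_i$ is. The lower bound on $K$ follows from $1/x\ge2-x$. The upper bound $K\preceq cI$ follows from

$$
\Big\|\frac1m\sum_{i=1}^m v_i\Big\|_2^2\;\le\;\frac cm\sum_{i=1}^m v_i^TB_iv_i\qquad\text{for all }v_1,\dots,v_m\in\mathbb R^d. \tag{1}
$$

This inequality contains no inverse, and its right side is a sum over independent samples. We bound its failure probability directly.

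Section 1.1 discusses earlier analyses, and Section 1.2 lists our contributions. Sections 2 and 3 describe the problem and the algorithm. Section 4 states the guarantees. Appendices A and B contain the proofs, and Appendix C gives two examples on the scope of the statements.

### 1.1 Related Work

The closest work is the original analysis [1], which has three stages. It first cites a sampling lemma from [2] that gives two-sided subspace embeddings for all $m$ workers and for their pooled sample. It then expands each $B_i^{-1}$ and estimates the first- and second-order terms separately. Finally, it passes from the values of an auxiliary quadratic model to the error of the iterates.

For quadratic loss, the third stage can be replaced by the linear error recursion used for DANE [3, Theorem 2], and we borrow this recursion. With that shortcut, the first two stages form the simplest earlier proof we know. Our argument removes both of them; see Table 1.

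**Table 1.** Proofs for quadratic loss. Here $\hat\alpha=\frac{\eta}{\sqrt m}+\frac{\eta^2}{1-\eta}$.

| Proof | Probabilistic input | Treatment of inverses | Rate obtained |
|---|---|---|---|
| Original [1] | $m+1$ two-sided bounds | second-order expansion | $\hat\alpha/\sqrt{1-\hat\alpha^2}$ |
| [1] with the recursion of [3] | $m+1$ two-sided bounds | second-order expansion | $\hat\alpha$ |
| This work | two one-sided bounds | substitution in (1) | $\eta/\sqrt m+\eta^2$ |

Later work has had other aims. Li, Wang, and Zhang [4] replace $d$ by an effective dimension, with unspecified constants. Dereziński et al. [5, 6] reduce the bias of inversion by changing the sketch. Das, Schenato, and Dey [7] study a decentralized variant, and their local rate assumes that the harmonic and arithmetic means of the Hessians are close.

Our ingredients are classical. Inequality (1) comes from the variational description of the parallel sum of Anderson and Duffin [8]. Enlarging a matrix to make a problem linear is a familiar device in random matrix theory [9]. The matrix Laplace transform method is due to Ahlswede and Winter [10], and we use it in Tropp's form [11]. What we have not seen elsewhere is its application to (1), with the rescaling in Appendix B.

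### 1.2 Contributions

- We give a short proof of the main theorem [1, Theorem 1], with its stated sample size, rate, and probability. The only external input beyond elementary matrix analysis is the general trace inequality behind the usual matrix Chernoff bound.
- For general smooth loss, we obtain a linear-quadratic bound that implies the one derived in the proof of [1, Theorem 2].
- Inexact local solutions require no separate averaging lemma. They are handled by a second substitution in (1).

## 2 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ have rows $x_1^T,\dots,x_n^T$. We minimize

$$
f(w)=\frac1n\sum_{j=1}^n\ell_j(w^Tx_j)+\frac12w^TMw,
$$

where each $\ell_j$ is convex and twice differentiable, and $M\succeq0$. The usual choice is $M=\gamma I$. We assume that $f$ is strongly convex and denote its minimizer by $w^\star$.

There are $m\ge2$ workers. Worker $i$ holds $s$ indices $j(i,1),\dots,j(i,s)$, and all $ms$ indices are independent and uniform on $\{1,\dots,n\}$. This is the sampling model analyzed in [1, Appendix A]. A single worker holding all the data runs Newton's method and needs no analysis. For a single worker that subsamples, see Appendix C.

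## 3 Algorithm Description

At the iterate $w_t$, let $g_t=\nabla f(w_t)$, and let $A_t$ have rows $a_j^T=\sqrt{\ell_j''(w_t^Tx_j)}\,x_j^T$. The true and local Hessians are

$$
H_t=\frac1nA_t^TA_t+M,\qquad \widetilde H_{t,i}=\frac1s\sum_{k=1}^s a_{j(i,k)}a_{j(i,k)}^T+M .
$$

One iteration of GIANT is

$$
p_{t,i}=\widetilde H_{t,i}^{-1}g_t,\qquad w_{t+1}=w_t-\frac1m\sum_{i=1}^mp_{t,i}.
$$

## 4 Theoretical Analysis

Section 4.1 states the main theorem, and Sections 4.2 and 4.3 state its extensions. Throughout, $\eta,\delta\in(0,1)$ and

$$
\Delta_t=w_t-w^\star,\qquad \alpha=\frac{\eta}{\sqrt m}+\eta^2 .
$$

Each conclusion includes the invertibility of the local Hessians.

**Definition 1 (Coherence).** Let the columns of $U\in\mathbb R^{n\times\rho}$ be an orthonormal basis for the range of $A$, and let $u_j^T$ be the rows of $U$. The row coherence of $A$ is $\mu(A)=\frac n\rho\max_j\|u_j\|_2^2\ge1$.

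### 4.1 Quadratic Loss

For $\ell_j(z)=\frac12(z-y_j)^2$ we have $A_t=X$, and the Hessian $H$ is constant. Let $\kappa$ be its condition number.

**Theorem 1** ([1, Theorem 1]). *Let $\mu=\mu(X)$ and $s\ge\frac{3\mu d}{\eta^2}\log\frac{md}{\delta}$. With probability at least $1-\delta$, for all $w_0$ and all $t\ge0$,*

$$
\|\Delta_t\|_2\le\alpha^t\sqrt\kappa\,\|\Delta_0\|_2 .
$$

### 4.2 General Smooth Loss

Let $\kappa_t$ be the condition number of $H_t$. As in the sampling lemma of [1], the matrix $A_t$ is treated as fixed, so $w_t$ must be independent of the samples used in the step.

**Theorem 2.** *Suppose that $\nabla^2f$ is $L$-Lipschitz in the spectral norm and that $s\ge\frac{3\mu(A_t)d}{\eta^2}\log\frac{md}\delta$. With probability at least $1-\delta$,*

$$
\|\Delta_{t+1}\|_2\le\alpha\sqrt{\kappa_t}\,\|\Delta_t\|_2+\frac{(1+\alpha)L}{2\sigma_{\min}(H_t)}\|\Delta_t\|_2^2 .
$$

**Remark 1.** For $\alpha<1$, write the right side as a convex combination with weights $\frac{3-\alpha}4$ and $\frac{1+\alpha}4$. This gives

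$$
\|\Delta_{t+1}\|_2\le\max\Big\{\frac{4\alpha}{3-\alpha}\sqrt{\kappa_t}\,\|\Delta_t\|_2,\ \frac{2L}{\sigma_{\min}(H_t)}\|\Delta_t\|_2^2\Big\}. \tag{2}
$$

The proof in [1] derives (2) with the coefficient $\sqrt2\hat\alpha/\sqrt{1-\hat\alpha^2}$ in place of $\frac{4\alpha}{3-\alpha}$. Ours is smaller, because $\alpha<\hat\alpha$ and $(3-\alpha)^2-8(1-\alpha^2)=(3\alpha-1)^2\ge0$. The statement of [1, Theorem 2] prints the coefficient as $\alpha$. Appendix C shows that this version is false, so some constant factor is necessary.

**Remark 2.** In Theorems 1 and 2, $\alpha$ may be replaced by $\vartheta\alpha$, where $\vartheta=\|A_t\|_2^2/(\|A_t\|_2^2+n\sigma_{\min}(M))\le1$. This covers the refinement in the appendix of [1].

### 4.3 Inexact Solutions to Local Sub-Problems

**Theorem 3.** *Suppose that each worker returns a vector $p'_{t,i}$ with*

$$
\big\|\widetilde H_{t,i}^{1/2}(p'_{t,i}-p_{t,i})\big\|_2\le\frac{\epsilon_0}2\big\|\widetilde H_{t,i}^{1/2}p_{t,i}\big\|_2 .
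$$

*Then Theorems 1 and 2 hold with $\alpha$ replaced by $\alpha+\frac{1+\alpha}2\epsilon_0$.*

In the convergent range $\alpha<1$, this is at most the rate $\alpha+\epsilon_0$ stated in [1].

## 5 Conclusions and Future Work

The convergence of GIANT follows from two one-sided inequalities, both linear in the samples. Proving them directly removes the local embeddings and the perturbation expansion, and it yields the stated rate exactly. It would be interesting to adapt the argument to workers with unequal sample sizes or with dependent samples.

## Appendix A. Proof of the Main Results

Section A.1 normalizes the Hessian. Section A.2 reduces the analysis to two linear inequalities, and Section A.3 states that they hold with high probability. Section A.4 deduces the theorems.

### A.1 Notation

We drop the subscript $t$ where possible and put $c=1+\alpha$. Define

$$
Z_{ik}=H^{-1/2}\big(a_{j(i,k)}a_{j(i,k)}^T+M\big)H^{-1/2},\qquad B_i=\frac1s\sum_{k=1}^sZ_{ik}=H^{-1/2}\widetilde H_iH^{-1/2}.
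$$

Let $\bar B=\frac1m\sum_iB_i$ and $K=\frac1m\sum_iB_i^{-1}$.

Since $a_j^Tv=u_j^TU^TAv$, Cauchy–Schwarz gives $a_ja_j^T\preceq\frac{\mu d}nA^TA$. Also $\mu d\ge1$. Hence the independent matrices $Z_{ik}$ satisfy

$$
0\preceq Z_{ik}\preceq\mu d\,I,\qquad \mathbb E Z_{ik}=I. \tag{3}
$$

### A.2 Analysis of Model Averaging

**Lemma 4.** *If (1) holds and $\bar B\preceq cI$, then every $B_i$ is positive definite and $\|K-I\|_2\le\alpha$.*

*Proof.* Taking only one $v_i$ nonzero in (1) shows that $B_i\succ0$. Let $z$ be a unit eigenvector of $K$ with eigenvalue $\lambda>0$. With $v_i=B_i^{-1}z$, inequality (1) reads $\lambda^2\le c\lambda$, so $K\preceq(1+\alpha)I$. In the other direction, $1/x\ge2-x$ for $x>0$ gives $K\succeq2I-\bar B\succeq(1-\alpha)I$. ∎

### A.3 Analysis of Uniform Sampling

The next lemma is proved in Appendix B.

**Lemma 5.** *Assume (3) and $s\ge\frac{3\mu d}{\eta^2}\log\frac{md}\delta$. With probability at least $1-\delta$, inequality (1) holds and $\bar B\preceq cI$.*

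### A.4 Completing the Proofs

We work on the event of Lemma 5, where $\|K-I\|_2\le\alpha$.

**Proof of Theorem 1.** Here $g_t=H\Delta_t$, and $K$ does not depend on $t$. Therefore $H^{1/2}\Delta_{t+1}=(I-K)H^{1/2}\Delta_t$, and so $\|H^{1/2}\Delta_t\|_2\le\alpha^t\|H^{1/2}\Delta_0\|_2$. Returning to the Euclidean norm costs the factor $\sqrt\kappa$. ∎

**Proof of Theorem 2.** Let $z=H^{-1/2}g$, and let $p$ be the averaged direction. Then $H^{1/2}p=Kz$, so

$$
\|z-H^{1/2}p\|_2\le\alpha\|z\|_2. \tag{4}
$$

The Taylor remainder $r=g-H\Delta_t=\int_0^1[\nabla^2f(w_t-u\Delta_t)-H]\Delta_t\,du$ has norm at most $\frac L2\|\Delta_t\|_2^2$. We have

$$
z=H^{1/2}\Delta_t+H^{-1/2}r,\qquad H^{1/2}\Delta_{t+1}=(z-H^{1/2}p)-H^{-1/2}r .
$$

Thus $\|H^{1/2}\Delta_{t+1}\|_2\le\alpha\|H^{1/2}\Delta_t\|_2+(1+\alpha)\|H^{-1/2}r\|_2$. Dividing by $\sqrt{\sigma_{\min}(H)}$ gives the claim. ∎

**Proof of Theorem 3.** Put $v_i=H^{1/2}(p_i'-p_i)$. The hypothesis says that $v_i^TB_iv_i\le\frac{\epsilon_0^2}4z^TB_i^{-1}z$. By (1),

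$$
\Big\|\frac1m\sum_iv_i\Big\|_2^2\le\frac{c\,\epsilon_0^2}4z^TKz\le\frac{c^2\epsilon_0^2}4\|z\|_2^2 .
$$

So the inexact direction satisfies (4) with $\alpha+c\epsilon_0/2$ in place of $\alpha$, and the preceding proof applies. For quadratic loss $r=0$, and the resulting contraction of $\|H^{1/2}\Delta_t\|_2$ can be iterated. ∎

**Proof of Remark 2.** The matrix $M'=M-(1-\vartheta)H$ is positive semidefinite by the choice of $\vartheta$. Using $M'$ in place of $M$ gives the Hessian $\vartheta H$ and normalized local Hessians $C_i$ with $B_i=(1-\vartheta)I+\vartheta C_i$. Apply Lemmas 4 and 5 to the $C_i$. Convexity of $1/x$ gives $B_i^{-1}\preceq(1-\vartheta)I+\vartheta C_i^{-1}$, so $K\preceq(1+\vartheta\alpha)I$. Also $K\succeq2I-\bar B\succeq(1-\vartheta\alpha)I$. ∎

## Appendix B. Proof of Lemma 5 (Uniform Sampling)

**The Chernoff bound.** We use the following consequence of Lieb's concavity theorem [11, Lemma 3.4]. For finitely many independent bounded random symmetric matrices $V_k$,

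$$
\mathbb E\operatorname{tr}\exp\Big(\sum_kV_k\Big)\le\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{V_k}\Big).
$$

Let $S=\sum_kY_k$ have independent summands with $0\preceq Y_k\preceq I$. Fix a symmetric matrix $T$ and a real number $\theta$. The scalar inequalities $\log x\le x-1$ and $e^{\theta y}\le1+(e^\theta-1)y$ for $y\in[0,1]$ give $\log\mathbb Ee^{\theta Y_k}\preceq(e^\theta-1)\mathbb EY_k$. Treat $-\theta T$ as one more summand. Markov's inequality and the monotonicity of $\operatorname{tr}\exp$ then give

$$
\mathbb P\{\theta(S-T)\not\preceq0\}\le\mathbb E\operatorname{tr}e^{\theta(S-T)}\le\operatorname{tr}\exp\big((e^\theta-1)\mathbb ES-\theta T\big). \tag{5}
$$

**The two inequalities.** Write

$$
N=\frac s{\mu d},\qquad \tau=\eta\sqrt m,\qquad h(x)=x\log x-x+1 .
$$

Applying (5) with $S=mN\bar B=\sum_{i,k}Z_{ik}/(\mu d)$, $T=mNcI$, and $\theta=\log c$ gives

$$
\mathbb P\{\bar B\not\preceq cI\}\le d\,e^{-mNh(c)}. \tag{6}
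$$

Next, let $D=\operatorname{diag}(B_1,\dots,B_m)$, and let $P=\frac1m\mathbf 1\mathbf 1^T\otimes I_d$ be the orthogonal projection onto the vectors $(v,\dots,v)$. Inequality (1) says exactly that $D\succeq P/c$. We rescale it using

$$
G=\frac{\tau I+mP}{1+\tau}.
$$

This matrix has eigenvalue $\lambda_1=\frac{m+\tau}{1+\tau}$ on the range of $P$ and $\lambda_0=\frac\tau{1+\tau}$ on its kernel. Its diagonal blocks equal $I_d$, so the block columns $W_1,\dots,W_m$ of $G^{1/2}$ satisfy $W_i^TW_i=I_d$. Thus $G$ magnifies the range of $P$, where (1) has the least room, without magnifying any single sample. Precisely,

$$
S=NG^{1/2}DG^{1/2}=\sum_{i,k}\frac{W_iZ_{ik}W_i^T}{\mu d}
$$

has independent summands between $0$ and $I$, and $\mathbb ES=NG$.

Take $T=NG^{1/2}PG^{1/2}/c=N\lambda_1P/c$ and $\theta=-\log c$. The event in (5) is then the failure of (1). The matrix in the last exponential of (5) has eigenvalue $-N\lambda_1h(1/c)$ on the range of $P$ and $-N\lambda_0\alpha/c$ on its kernel. Hence

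$$
\mathbb P\{(1)\text{ fails}\}\le d\,e^{-N\lambda_1h(1/c)}+(m-1)d\,e^{-N\lambda_0\alpha/c}. \tag{7}
$$

**The constants.** It remains to check that (6) and (7) sum to at most $\delta$. Since $m\alpha=\tau(1+\tau)$,

$$
\lambda_1\alpha^2=\eta^2(1+\alpha+\tau),\qquad\lambda_0\alpha=\eta^2,\qquad m\alpha^2=\eta^2(1+\tau)^2 .
$$

We use the standard bound $h(x)\ge\frac{3(x-1)^2}{2x+4}$. It holds because $(2x+4)h(x)-3(x-1)^2$ has a double zero at $1$ and second derivative $4(\log x+1/x-1)\ge0$.

Put $q=\frac\delta{md}\le\frac12$, so that $N\eta^2\ge3\log\frac1q$. The total failure probability is then at most $d\,(q^{\nu_1}+(m-1)q^{\nu_2}+q^{\nu_3})$, where

$$
\nu_1=\frac{9(1+\alpha+\tau)}{(1+\alpha)(6+4\alpha)},\qquad\nu_2=\frac3{1+\alpha},\qquad\nu_3=\frac{9(1+\tau)^2}{6+2\alpha}.
$$

As $m\ge2$, we have $\alpha<\frac74\eta<\frac74$ and $\tau>\frac75\eta>\frac45\alpha$. Replace $\tau$ by $\frac45\alpha$, which can only decrease the $\nu_j$. Each $1/\nu_j$ is now convex in $\alpha$, being a positive combination of integer powers of $1+\frac95\alpha$, $1+\alpha$, or $1+\frac45\alpha$, respectively. So on any interval each $\nu_j$ is smallest at an endpoint, which gives the following bounds.

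| Range of $\alpha$ | $\nu_1\ge$ | $\nu_2\ge$ | $\nu_3\ge$ | $\sum_j2^{-\nu_j}\le$ |
|---|---|---|---|---|
| $[0,\frac12]$ | 1.4 | 2 | 1.5 | 0.983 |
| $[\frac12,1]$ | 1.2 | 1.5 | 2.5 | 0.966 |
| $[1,\frac32]$ | 1.1 | 1.2 | 3.6 | 0.985 |
| $[\frac32,\frac74]$ | 1.04 | 1.09 | 4.8 | 0.993 |

Since $\nu_j\ge1$ and $2q\le1$, we have $q^{\nu_j}\le2q\cdot2^{-\nu_j}$. Therefore $q^{\nu_1}+q^{\nu_2}+q^{\nu_3}\le2q$. The other $m-2$ copies of $q^{\nu_2}$ are each at most $q$. The failure probability is thus at most $dmq=\delta$. ∎

## Appendix C. Two Examples

Neither example is used in the proofs above.

**One subsampling worker.** Theorem 1 does not extend to $m=1$. Take $d=s=1$, $X=(1,0)^T$, and $M=\frac12$. Then $H=1$ and $\widetilde H_1\in\{\frac32,\frac12\}$, so a step multiplies the error by $\frac13$ or by $-1$. Yet for $\eta=0.1$ and $\delta=0.999$ the sample size condition holds, and $\alpha=0.11$.

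**The coefficient in (2).** Take $m=2$, $d=1$, $M=0$, and $n=2s$ divisible by $10$. Let a tenth of the $x_j$ equal $1$ and the rest equal $0$, so that $\mu=10$. Let $\ell_j=10\phi$, where $\phi'(0)=0$ and $\phi''(w)=1+\frac\alpha2(1-w)$ on $[0,1]$, with $\phi''$ extended continuously by constants. Then $w^\star=0$ and $L=\alpha/2$. At $w_t=1$ we have $H_t=1$ and $g_t=1+\alpha/4$.

With the coefficient $\alpha$, inequality (2) would assert $|\Delta_{t+1}|\le\alpha$, with failure probability at most $\delta=2e^{-s\eta^2/30}$. Suppose that $\bar B\le1-\frac34\alpha$. Then either the step is undefined, or $K\ge2-\bar B\ge1+\frac34\alpha$ and $|\Delta_{t+1}|=Kg_t-1>\alpha$.

Here $\bar B$ is the mean of $2s$ independent copies of a bounded variable with mean $1$ and variance $9$. By Cramér's theorem, this event has probability $e^{-(J(\eta)+o(1))s}$ as $s\to\infty$, where $J(\eta)\sim(\frac34\alpha)^2/9\sim\eta^2/32$ as $\eta\to0$. For small fixed $\eta$ and large $s$, this probability exceeds $\delta$.
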